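# Exploration by Splitting Alone in Correlated Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A correlated bandit has $K\ge2$ arms with known reward functions $g_k:\{x_1,\dots,x_n\}\to[0,1]$. In round $t$ a hidden state $X_t$ is drawn independently from an unknown distribution $P_X$. The learner pulls an arm $k_t$ and sees only $r_t=g_{k_t}(X_t)$, which places $X_t$ in the pre-image $\mathrm{inv}_{k_t}(r_t)$.

Let $\mu_k$ be the mean of arm $k$, let $k^*$ be an optimal arm with mean $\mu^*$, and put $\Delta_k=\mu^*-\mu_k$. The regret is $R(T)=\sum_k\Delta_kn_k(T)$, where $n_k(T)$ counts the pulls of arm $k$.

The distribution centric approach of [1, 3] spreads one unit of mass $\beta(t)$ over each observed pre-image. It forms the *pseudo distribution* and the estimated means

$$\tilde p_i(t)=\frac1t\sum_{\tau\le t}\beta_i(\tau),\qquad \tilde g_k(t)=\sum_i g_k(x_i)\tilde p_i(t).$$

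The Regret Minimization with Distribution (RMD) algorithm pulls an arm with the largest $\tilde g_k(t)$. Jali and Juneja [1] show that this can give linear regret when the mass is split equally. They conclude that the approach needs invertible arms.

Nothing in the data dictates an equal split. We therefore ask: **how well can RMD do if the split is the only thing we may design?**

A *splitting rule* chooses a probability vector $\beta(t)$ supported on $\mathrm{inv}_{k_t}(r_t)$, using the history so far. Every observation has weight one, no split is ever revised, and every pull is greedy. There are no forced initial pulls, and ties go to the smallest index. We prove the following.

1. **Invertibility is not needed.** One rule has logarithmic regret on every instance with a unique optimal arm, with at most the Lai–Robbins constant. Its regret is bounded when no suboptimal arm is competitive (Theorem 3).

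2. **The worst-case rate is $T^{1-1/K}$.** For large $T$ and $\log T\le L\le T$, the smallest regret that splitting rules can guarantee with probability $1-e^{-L}$ on all $K$-armed instances is
$$\Theta\big(T^{1-1/K}L^{1/K}\big).$$
The constants are absolute, so they depend on neither $K$ nor $n$ (Theorems 1 and 2).

An unrestricted learner achieves order $\sqrt{KTL}$. Thus the restriction leaves the rate unchanged for two arms, raises the exponent with every further arm, and makes the guarantee linear once $K\ge\log T$.

## 2 Existing Work - Greedy Play on an Estimated Distribution

The model is due to Gupta, Joshi and Yağan [2]. Put
$$s_k(x)=\max\{g_k(x'):g_{k^*}(x')=g_{k^*}(x)\}.$$
They call arm $k$ *non-competitive* if $\tilde\Delta_k=\mu^*-\mathbb E s_k(X)>0$. Their C-UCB algorithm pulls such arms $O(1)$ times and the other suboptimal arms $O(\log T)$ times. Whether a distribution learning method can match this was the motivating question of [1, 3].

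Two other lines of work are close to ours.

1. Slivkins, Xu and Zuo [4] and Karajgikar, Borrero and Vogiatzis [5] characterize when greedy play on a best-fitting model succeeds. Both need an arm's own feedback to reveal that it is suboptimal. Theorem 3 needs no such condition.

2. Greedy play can be made to explore by biasing the likelihood [6], adding artificial rewards [7], generating missing outcomes afresh [8], or withholding data [9]. A splitting rule cannot refit, redraw, add or hide an observation.

Our steering device is Blackwell's approachability argument [10] with the usual exponential potential [11]. The bookkeeping of known arms follows Kearns and Singh [12], and the confidence bounds in Section 7 are those of KL-UCB [13].

## 3 Steering the Pseudo Distribution

**Scores and Deficits**

The *score* of arm $k$ is $G_k(t)=t\tilde g_k(t)$, with $G_k(0)=0$. Its *deficit* is $D_k(t)=\max_lG_l(t)-G_k(t)$. The arm pulled in round $t+1$ has zero deficit at time $t$. Score differences and deficits change by at most 1 per round.

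Let $\hat\mu_{k,s}$ be the mean of the first $s$ rewards of arm $k$. These rewards are i.i.d., and we extend them by independent copies if the arm is pulled fewer than $s$ times. We write $\mathrm{kl}$ for the Bernoulli relative entropy.

**Lemma 1: Standard inequalities** (Hoeffding [16]; Ville).

- If $Y$ lies in an interval of length $b$, then $\mathbb Ee^{\eta(Y-\mathbb EY)}\le e^{\eta^2b^2/8}$. A sum of $s$ independent copies exceeds its mean by $y$ with probability at most $e^{-2y^2/(sb^2)}$.
- $\mathbb P\big(\hat\mu_{k,s}<\mu_k,\ s\,\mathrm{kl}(\hat\mu_{k,s},\mu_k)>\ell\big)\le e^{-\ell}$.
- A nonnegative supermartingale started at $v$ ever reaches $y$ with probability at most $v/y$.

**Claims and Runs**

A *claim* is a triple $(a,k,c)$ with $c\le1$. It is *true* if $\mu_a-\mu_k\ge c$.

A *run* starts at a stopping time $u$, with a list $\mathcal C$ of claims and a rate $\eta>0$ chosen from the history. The *shortfall* of a claim at time $t\ge u$ is
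$$W(t)=(c-\eta/2)(t-u)-\big[(G_a-G_k)(t)-(G_a-G_k)(u)\big].$$
In each round of the run, the rule puts the whole mass on a point of the pre-image that minimizes
$$\Psi(t)=\sum_{\mathcal C}e^{\eta W(t)}.$$

An *alarm* rings, and ends the run, when some shortfall exceeds a threshold $h$. Before an alarm, every claim in the list, true or false, satisfies
$$(G_a-G_k)(t)\ge(G_a-G_k)(u)+(c-\eta/2)(t-u)-h.\tag{1}$$
At the alarm itself, (1) holds with $h+2$ in place of $h$.

**Lemma 2:** If all claims of a run are true, then, given the past at time $u$, some shortfall exceeds $y$ during the run with probability at most $|\mathcal C|e^{-\eta y}$.

*Proof.* The true state $X_t$ lies in the pre-image, so the chosen point does at least as well:
$$\Psi(t)\le\sum_{\mathcal C}e^{\eta W(t-1)}\exp\big(\eta[c-\eta/2-(g_a-g_k)(X_t)]\big).$$
By Lemma 1 with $b=2$, the last factor in each term has conditional mean at most 1. So $\Psi$, stopped at the end of the run, is a nonnegative supermartingale started at $|\mathcal C|$. Apply Ville's inequality. □

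A run therefore either moves the scores as requested or gives evidence that one of its claims is false.

## 4 Limits of Every Splitting Rule - A counter example

**The Instance**

Take $n=K$. Call arm 1 *safe* and arms $j\ge2$ *risky*. The rewards are:

| | $x_1$ | $x_j$ | any other state |
|---|---|---|---|
| arm 1 | $1$ | $1/2$ | $1/2$ |
| arm $j$ | $1/2$ | $1$ | $0$ |

Every pull reveals whether $X_t=x_1$. If $Y_t$ counts the rounds $\tau\le t$ with $X_\tau\ne x_1$, then under any splitting rule
$$\sum_{j\ge2}t\tilde p_j(t)=Y_t,\qquad \tilde g_j(t)-\tilde g_1(t)=\tilde p_j(t)-\tfrac12.\tag{2}$$
To test a risky arm, the rule must give its state half of all the mass. That mass cannot be recovered for the next test.

Fix $\log T\le L\le T$ and put $\rho=(L/T)^{1/K}$. In this section let $\delta=\rho/8$. Let $P_j$ give mass $\frac12-\delta$ to $x_1$ and $\frac12+\delta$ to $x_j$. Under $P_j$, every arm other than $j$ has gap at least $\delta$. The law of $(Y_t)$ is the same for all $j$.

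Choose an even integer $m\in[L/\rho^2,\,L/\rho^2+2]$. Then $m\le T+2$ and $L/64\le\delta^2m\le(L+2)/64$. Define
$$A_1=\{Y_t<t/2\text{ for }1\le t\le m\},\qquad A=A_1\cap\{Y_t\le(\tfrac12+2\delta)t\text{ for }t>m\}.$$

**Lemma 3:** If $L\ge3$, then $\mathbb P(A)\ge e^{-3-L/8}/(6\sqrt{T+2})$.

*Proof.* Let $Q$ be the law with $\delta=0$, under which $Z_t=t-2Y_t$ is a simple random walk. The classical formula for staying positive [17, Ch. III] gives
$$Q(A_1)=\tfrac12\binom m{m/2}2^{-m}\ge\frac1{2\sqrt{2m}}.$$
Optional stopping gives $\mathbb E_Q[Z_m\mathbb 1_{A_1}]=\frac12$. Hence $\mathbb E_Q[Z_m\mid A_1]\le\sqrt{2m}$.

On $A_1$, the log likelihood ratio of the first $m$ steps is
$$\tfrac m2\log(1-4\delta^2)-Z_m\,\mathrm{artanh}(2\delta)\ge-3\delta^2m-\tfrac52\delta Z_m.$$
Jensen's inequality and $4\delta\sqrt m\le2+2\delta^2m$ now give $\mathbb P(A_1)\ge e^{-2-5\delta^2m}/(3\sqrt m)$.

By Lemma 1, $\exp\big(8\delta[Y_t-Y_m-(\frac12+2\delta)(t-m)]\big)$ is a supermartingale for $t\ge m$. On $A_1\setminus A$ it reaches $e^{16\delta^2m}\ge2$. Thus $\mathbb P(A\mid A_1)\ge\frac12$. Substitute the bounds on $m$. □

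**Theorem 1.** *There is an absolute constant $T_0$ such that the following holds for $K\ge2$, $T\ge T_0$ and $\log T\le L\le T$. For every splitting rule, even a randomized one that knows $T$ and $L$, some $P_j$ gives*
$$\mathbb P\big(R(T)\ge\tfrac1{16}T^{1-1/K}L^{1/K}\big)>e^{-L}.$$

*Proof.* Use the same sequence $(Y_t)$ and the same random seed for all $j$, and suppose $A$ occurs. In particular $X_1=x_1$.

Consider the *blank history*, in which a risky arm returns 0 whenever $X_t\ne x_1$ and all other rewards are as in the table. Equation (2) holds along this history. For $K=2$ the reward 0 is impossible, but it is never needed, because $m\ge T$.

If risky arm $j$ is pulled in round $t+1\ge2$, then $t\tilde p_j(t)\ge t/2$, so $t>m$. Suppose different risky arms are pulled in rounds $s+1$ and $t+1$, with $1\le s<t$. Mass is never removed, so
$$\frac s2+\frac t2\le Y_t\le\Big(\frac12+2\delta\Big)t.$$
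This gives $t\ge2s/\rho$.

Let $q$ be the number of distinct risky arms pulled in rounds $2,\dots,T$. Since $m(2/\rho)^{K-2}\ge L\rho^{-K}=T$, we have $q\le K-2$. Since the times at least double, we also have $q\le\log_2T$. So the fraction of risky arms that are missed is at least $1/(q+1)\ge1/(1+\log_2T)$.

If arm $j$ is missed, the real history under $P_j$ equals the blank history, and $R(T)\ge\delta(T-1)\ge\rho T/16$. Averaging over $j$, this happens for some $j$ with probability at least $\mathbb P(A)/(1+\log_2T)$. By Lemma 3 and $e^{7L/8}\ge T^{7/8}$, that exceeds $e^{-L}$ for $T\ge T_0$. □

**Expected Regret**

The obstruction is not confined to rare events.

**Proposition 1.** *For $K\ge3$ there are reward functions on which every splitting rule has $\sup_{P_X}\mathbb ER(T)\ge T^{1-1/(K-2)}/(16K)$ for every $T$.*

*Proof.* Change the safe arm so that it pays 0 at $x_1$ and 1 elsewhere. Put $\delta=\frac14T^{-1/(K-2)}$, and let $P_j$ give mass $\delta$ to $x_1$ and $1-\delta$ to $x_j$. Every arm other than $j$ has gap at least $\delta/2$.

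Here $\tilde p_1(t)$ is the empirical frequency of $x_1$. By the maximal inequality for nonnegative reverse martingales, with probability at least $\frac12$ it is at most $2\delta$ for all $t\ge1$. Work on this event.

Round 1 goes to the safe arm. Pulling risky arm $j$ in round $t+1$ requires
$$\sum_{i\ne1,j}\tilde p_i(t)\le\tilde p_1(t)/2\le\delta,$$
and hence $\tilde p_j(t)\ge\frac14$. Pulls of different risky arms in rounds $s+1<t+1$ therefore satisfy $t\ge s/(4\delta)$. As $(4\delta)^{-(K-2)}=T$, the blank history misses a risky arm. Averaging over $j$ gives expected regret at least $\delta T/(4(K-1))$. □

## 5 The Tournament Rule

We now match Theorem 1. The example suggests that testing one more arm multiplies the elapsed time by about $1/\delta$. The rule pays this factor at most once per arm, and it deals with the first two arms together. Assume $K\ge3$. Two arms are treated in Section 6.1.

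**Notation**

Keep $\rho=(L/T)^{1/K}$. We may assume $6\rho\le1$, since otherwise $R(T)\le T\le6\rho T$. Let $\delta\le1$ be the power of $\frac12$ in $[6\rho,12\rho)$, and set
$$\epsilon=\frac\delta{K^2},\quad \ell=L+\log(5KT),\quad h=\frac\ell\epsilon,\quad N=\Big\lceil\frac\ell{\epsilon^2}\Big\rceil,\quad B=3KN.$$
Note that $1\le h\le\epsilon N$. All runs use rate $\epsilon$ and threshold $h$.

An arm is *known* once it has been pulled $N$ times. Let $V$ be the current set of known arms, $\hat\mu_k=\hat\mu_{k,N}$, and $\mu_V=\max_{k\in V}\mu_k$. The *champion* $b$ maximizes $\hat\mu_k$ over $V$, with ties broken by index.

An arm is *settled* if it is known or the rule has dismissed it. A dismissed arm can still be pulled. In total there are at most $KN$ pulls of arms that are not yet known.

**Algorithm 1** Tournament Rule

```
Opening, until some arm a is known:
    let j be the last arm pulled that differs from the current arm
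        (arm 2 if there is none)
    put the whole mass on a point of the pre-image maximizing g_j
if G_a - G_j > 1 + 2εN then dismiss j
else make j the trial challenger, with margin c = δ

repeat until round T:
    if there is no challenger and some arm is unsettled then
        make one such arm j the regular challenger, with c = 1
    perform a run with the claims
        (b, k, μ̂_b - μ̂_k - 2ε)   for k in V
        (j, k, c)                 for k in V, if there is a challenger
    until an alarm rings or another arm becomes known
    if an alarm rang and there is a challenger then
        if c = δ then dismiss j, else halve c
    remove the challenger if it is settled or was the trial challenger
```

## 6 Analysis of the Tournament Rule

All times in this section are truncated at $T$. The *good event* consists of three conditions.

- (a) $|\hat\mu_k-\mu_k|\le\epsilon$ for every arm $k$.
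- (b) $\sum_{t\in I}(g_k-g_{k^*})(X_t)\le2\epsilon N$ for every $k$ and every interval $I\subseteq[1,T]$ of at most $N$ rounds.
- (c) No run whose claims are all true rings an alarm.

By Lemmas 1 and 2, it fails with probability at most
$$2Ke^{-2\ell}+KT^2e^{-2\ell}+2KTe^{-\ell}\le e^{-L}.$$
We work on the good event.

**Lemma 4:**

1. If $k^*$ is settled, then $\mu^*\le\mu_V+\delta$.
2. A regular challenger $j$ with current margin $c$ has $\mu_j\le\mu_V+2c$.
3. There are at most $2K/\delta$ runs.

*Proof.* By (a), the champion's claims are true. So an alarm occurs only when there is a challenger, and it implies $\mu_j<\mu_V+c$. As $\mu_V$ never decreases, this proves the second statement. It also proves the first, provided $k^*$ is not dismissed at the end of the opening.

Let the opening end with a maximal streak of pulls of $a$ in rounds $u+1,\dots,t_1$. Either $u=0$ or $j$ was pulled in round $u$, so $(G_a-G_j)(u)\le1$. During the streak, $G_a$ gains $g_a(X_t)$ and $G_j$ gains at least $g_j(X_t)$. If $j=k^*$, then (b) gives $(G_a-G_j)(t_1)\le1+2\epsilon N$, so $j$ is not dismissed.

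At least two arms are settled before the first regular challenger is appointed. Hence there are at most $K-2$ regular challengers, each causing at most $1+\log_2(1/\delta)\le1/\delta$ alarms. Any other run is the trial run, is the last run, or makes an arm known. The total is at most $K+1+(K-2)/\delta\le2K/\delta$. □

Define the *slack* of a run as $h+2+2m$, where $m$ is its number of pulls of arms outside $V$. By Lemma 4, the total slack of all runs is at most
$$6Kh/\delta+2KN\le6N/K+2KN\le B.\tag{3}$$

**Lemma 5:** Suppose a run from time $u$ to time $w$ contains, for every $k\in V$, a claim $(a,k,c_k)$ with $c_k\ge c$. Then
$$D_a(w)\le D_a(u)-(c-\epsilon/2)(w-u)+\text{slack}.$$

*Proof.* Let $t$ be the last time in $[u,w-1]$ with $k_{t+1}\in V$, or $t=u$ if there is none. Then $w-t\le m+1$. Applying (1) to arm $k_{t+1}$ gives
$$D_a(t)\le D_a(u)-(c-\epsilon/2)(t-u)+h,$$
which is also trivially true when $t=u$. Passing from $t$ to $w$ raises the left side by at most $m+1$ and lowers the right side by at most $m+1$. □

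Suppose a regular challenger is appointed at time $u$, and let $c_t$ be its margin in round $t$. Its deficit starts at most $u$ and stays nonnegative. Since $c_t-\epsilon/2\ge c_t/2$, Lemma 5 and (3) give
$$\sum_{t\text{ in its tenure}}c_t\le2(u+B).\tag{4}$$

**Lemma 6:** Let $t^*$ be the first time at which at most one arm is unsettled. Then $t^*+B\le2B(3/\delta)^{K-3}$.

*Proof.* Suppose the trial run starts at $t_1$ and pulls the known arm $a$ in round $t+1$. By (1),
$$0\le(G_a-G_j)(t)\le1+2\epsilon N+h-\delta(t-t_1)/2.$$
Hence $t-t_1\le8\epsilon N/\delta<N$. So two arms are settled by time $KN+N\le B$. This also holds if there is no trial run.

By (4) and $c_t\ge\delta$, a regular challenger appointed at time $u$ leaves at a time $w$ with $w+B\le(3/\delta)(u+B)$. After at most $K-3$ such tenures, at most one arm is unsettled. □

**Theorem 2.** *There is an absolute constant $C$ such that the following holds for $K\ge2$, $T\ge3$ and $\log T\le L\le T$. For any reward functions there is a splitting rule which, for every $P_X$, satisfies*
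$$\mathbb P\big(R(T)\le C\,T^{1-1/K}L^{1/K}\big)\ge1-e^{-L}.$$

*Proof for $K\ge3$.* Rounds up to $t^*$ cost at most $t^*$. In later rounds write $\Delta_{k_t}=(\mu^*-\mu_V)+(\mu_V-\mu_{k_t})$.

**Part (A) - The cost of not knowing the best arm.** If $k^*$ is settled, the first term is at most $\delta$. Otherwise $k^*$ is the only unsettled arm, so it is a regular challenger appointed by time $t^*$. The first term is then at most $2c_t$. By (4), the first terms sum to at most
$$\delta T+4(t^*+B).\tag{5}$$

**Part (B) - The cost relative to the best known arm.** Pulls of arms outside $V$ contribute at most $KN$. For the other pulls, divide the time after $t^*$ into at most $K$ stretches on which $V$, and hence $b$, is constant.

At time $t^*$ the champion's deficit is at most $t^*$. Any later new champion has just been pulled, so its deficit is at most 1. Lemma 5 with $c=-2\epsilon$ and (3) show that, at the start $u$ of every stretch,
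$$D_b(u)\le t^*+3\epsilon T+B.$$

Suppose $k\in V$ is pulled $\nu\ge1$ times in the stretch, the last time in round $t+1$. Put $d=\hat\mu_b-\hat\mu_k-3\epsilon\le1$. Summing (1) over the runs of the stretch gives
$$0\le(G_k-G_b)(t)\le D_b(u)-d(t-u)+B.$$
As $\nu\le t-u+1$, it follows that $\nu d\le D_b(u)+B+1$. Also $\mu_V-\mu_k\le d+5\epsilon$ by (a). Summing over arms and stretches, the second terms total at most
$$KN+5\epsilon T+K^2(t^*+3\epsilon T+2B+1).\tag{6}$$

**Part (C) - The total.** Adding $t^*$, (5) and (6) gives
$$R(T)\le5\delta T+4K^2(t^*+B).$$
By Lemma 6 and $N\le2\ell K^4/\delta^2$, the last term is at most $2K^73^K\ell\delta^{1-K}$. Using $6\rho\le\delta<12\rho$ and $L\rho^{1-K}=\rho T$, we obtain
$$R(T)\le\big(60+12K^72^{-K}\ell/L\big)\rho T.$$
Since $\ell/L\le2+\log(5K)$, the bracket is bounded by an absolute constant. □

### 6.1 Two Arms

Keep $\ell=L+\log(5KT)$, and put $h=2\sqrt{T\ell}$ and $Z=G_1-G_2$. To *favour* an arm is to put the whole mass on a point of the pre-image that maximizes its reward minus the other arm's.

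If $|Z|>h+1$ at the start of a round, the rule favours the trailing arm. Otherwise it favours the arm with the larger index $\hat\mu_{k,n_k}+\sqrt{\ell/n_k}$, taken as infinite when $n_k=0$.

*Proof of Theorem 2 for $K=2$.* The argument does not use the tie-breaking order, so let arm 1 be better, by $\Delta>0$. Except with probability $(T^2+4T)e^{-2\ell}\le e^{-L}$, both of the following hold:

- $|\hat\mu_{k,s}-\mu_k|\le\sqrt{\ell/s}$ for both arms and all $s\le T$.
- $\sum_{t\in I}(g_1-g_2)(X_t)\ge\Delta|I|-h$ for every interval $I\subseteq[1,T]$.

Thus $Z$ gains at least $\Delta|I|-h$ over any interval $I$ in which arm 1 is always favoured. Applying this after the last time with $Z\ge-h-1$ shows that $Z\ge-2h-2$ throughout.

Let $u$ be the first time with $n_2(u)>4\ell/\Delta^2$, if there is one. From then on arm 1 has the larger index, so it is favoured whenever $Z\le h+1$. Fix $t\ge u$.

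If $Z$ exceeded $h+1$ at some time in $[u,t]$, the same argument from the last such time gives $Z(t)>0$. Otherwise $Z(t)\ge\Delta(t-u)-3h-2$. So arm 2 can be pulled in round $t+1$ only if $t-u\le(3h+2)/\Delta$. Therefore
$$R(T)\le\min\{\Delta T,\,4\ell/\Delta\}+3h+4\le4h+4=O(\sqrt{TL}).\qquad\square$$

## 7 A Splitting Rule with Logarithmic Regret

We now assume, as in [2], that $k^*$ is unique. The rule in this section knows neither the horizon nor the gaps.

### 7.1 Notation

Epoch $i\ge2$ consists of rounds $T_{i-1}+1,\dots,T_i$, where $T_i=i!$. Its parameters are
$$\delta=i^{-1/3},\quad \ell=\log T_i+i,\quad h=\ell/\delta,\quad N=\lceil\ell/\delta^2\rceil,\quad M=N+2h+1.$$
We add a subscript $i$ when needed. Runs use rate $\delta$ and threshold $h$. We write $\mathrm{poly}(i)$ for a quantity bounded by a polynomial in $i$ that depends only on $K$.

Each epoch has a champion $b$ and a challenger $j$, possibly equal. The champion's *lead* is $\Lambda=G_b-\max_{k\ne b}G_k$. If $\Lambda\ge M$, the last $N$ pulls were all of $b$, so $\hat\mu_{b,N}$ has been observed.

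Let $U_{k,0}=1$ and
$$U_{k,s}=\max\{v\in[\hat\mu_{k,s},1]:s\,\mathrm{kl}(\hat\mu_{k,s},v)\le\ell\}.$$
The set of *cleared* arms is
$$E=\{k\ne b:U_{k,\min(n_k,N)}\le\hat\mu_{b,N}-2\delta\}.$$

There are two kinds of run.

- A *defence* has the claims $(b,k,\delta)$ for all $k\ne b$.
- A *challenge* has the claim $(j,b,\delta)$ and the claims $(b,k,\delta)$ for $k\in E$.

### 7.2 Algorithm

**Algorithm 2** Champion Rule

```
Initialize: b = 1; split round 1 arbitrarily
for each epoch i = 2, 3, ..., with j = 1 + (i mod K):
    1. Defend until Λ ≥ M (no rounds are used if this already holds).
    2. Compute E. If some k ≠ b outside E has n_k ≥ N, depose b.
    3. Challenge until an alarm rings (go to 4) or, failing that,
       the next arm to be pulled is not b (go to 1).
    4. Defend until the epoch ends.
```

An alarm during a defence also deposes $b$. After a deposition, the rest of the epoch is split arbitrarily, and the next epoch has champion $1+(b\bmod K)$. Otherwise the champion is kept. Any run in progress stops when the epoch ends.

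### 7.3 Analysis

**Lemma 7:** On every sample path:

1. A challenge pulls only $b$ and ends with $\Lambda\ge-1$. No arm of its set $E$ is pulled in the defence that follows it in that epoch.
2. An epoch has at most $KN$ challenges.
3. For all $i$ large enough in terms of $K$, either $b$ is deposed in epoch $i$, or Step 4 is reached and the epoch ends with $\Lambda\ge M_{i+1}$.

*Proof.* A challenge stops before another arm is pulled. So $\Lambda\ge0$ before its last round and $\Lambda\ge-1$ after it. For $k\in E$, (1) gives $G_b-G_k\ge M-h-1$ at its end. In the next defence, $G_b-G_k\ge M-2h-1>0$ until an alarm. This proves the first statement.

When a challenge returns to Step 1, the next arm pulled is outside $E\cup\{b\}$. By Step 2, that arm has had fewer than $N$ pulls. This can happen at most $(K-1)N$ times, which proves the second statement.

By (1), a Step 1 defence that starts with $\Lambda\ge-D$, where $D\ge0$, lasts at most $1+2(D+M+h)/\delta$ rounds. We may take $D=T_{i-1}$ for the first defence and $D=1$ for the others. So Step 1 uses a total of $S\le2T_{i-1}/\delta+\mathrm{poly}(i)$ rounds.

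A challenge of length $s$ lowers $G_b-G_j$ by at least $\delta s/2-h-2$. This difference starts at most $T_{i-1}$, rises by at most $S$ in Step 1, and is at least $-1$ after every challenge. So the challenges together use at most
$$\frac2\delta\big(T_{i-1}+S+1+KN(h+2)\big)$$
rounds.

Steps 1–3 thus take $O(i^{2/3}T_{i-1})+\mathrm{poly}(i)=o(T_i)$ rounds. For large $i$, unless $b$ is deposed, Step 4 begins by time $T_i/2$. By (1) it ends with $\Lambda\ge\delta T_i/4-h-1\ge M_{i+1}$. □

**Lemma 8:** For every sufficiently large constant $i_0$ there is a random index $J\ge i_0$ with $\mathbb ET_J<\infty$ and the following property. Every epoch $i>J$ has champion $k^*$, starts with $\Lambda\ge M$, has no deposition, and satisfies $\hat\mu_{k^*,N}\ge\mu^*-\delta$.

*Proof.* Take $i_0$ so large that Lemma 7(3) applies and $5\delta_{i_0}\le\Delta_k$ for all $k\ne k^*$. Call an epoch *clean* if:

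- $U_{k,s}\ge\mu_k$ and $|\hat\mu_{k,N}-\mu_k|\le\delta$ for all $k$ and all $s\le N$;
- none of its runs with only true claims rings an alarm.

By Lemmas 1, 2 and 7(2), epoch $i$ is unclean with probability at most $\mathrm{poly}(i)\,e^{-i}/i!$. Consider a clean epoch $i\ge i_0$.

Suppose $b=k^*$. Then all defence claims are true. For $k\ne k^*$, Pinsker's inequality gives
$$U_{k,N}\le\mu_k+2\delta\le\mu^*-3\delta\le\hat\mu_{b,N}-2\delta,$$
so every such arm with $n_k\ge N$ is cleared. Hence $b$ is not deposed.

Suppose $b\ne k^*$ and $j=k^*$. A cleared arm has $\mu_k\le\hat\mu_{b,N}-2\delta\le\mu_b-\delta$, so all challenge claims are true. Step 4 is then never reached, and $b$ is deposed by Lemma 7(3).

Over consecutive clean epochs, a wrong champion therefore lasts at most $K$ epochs. Within $K(K-1)$ epochs $k^*$ takes over, and it then stays.

Let $i_1$ be the larger of $i_0$ and the last unclean index, and set $J=i_1+K^2$. Epoch $J$ already has champion $k^*$, so Lemma 7(3) supplies the lead in all later epochs. Finally,
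$$\mathbb ET_J\le T_{i_0+K^2}+\sum_i\frac{(i+K^2)!}{i!}\,\mathrm{poly}(i)\,e^{-i}<\infty.\qquad\square$$

**Theorem 3.** *For any reward functions and any $P_X$ with a unique optimal arm, RMD with the Champion Rule satisfies*
$$\limsup_{T\to\infty}\frac{\mathbb E\,n_k(T)}{\log T}\le\frac1{\mathrm{kl}(\mu_k,\mu^*)}\qquad\text{for every }k\ne k^*.$$
*If $k$ is non-competitive, then $\sup_T\mathbb E\,n_k(T)<\infty$.*

*Proof.* Fix $k\ne k^*$ and $0<\gamma<\Delta_k/2$. Apply Lemma 8 with $i_0$ large enough that $3\delta_{i_0}\le\gamma$.

**Part (A) - The logarithmic bound.** Let $T$ lie in epoch $I$. After time $T_J$, suboptimal arms are pulled only in defences that follow a challenge.

Such a defence starts with $\Lambda\ge-1$. If $H$ is its largest shortfall, then $\Lambda\ge-1+\delta s/2-H$ after $s$ rounds. So its number of suboptimal pulls is at most
$$1+2(1+H)/\delta.\tag{7}$$

Let $\xi$ be the maximum of $\delta_iH$ over all runs in epochs $i\le I$ whose claims are all true, with $\xi=0$ if there are none. Lemmas 2 and 7(2) give $\mathbb P(\xi>y)\le\mathrm{poly}(I)e^{-y}$. Hence $\mathbb E\xi=O(\log I)$, and (7) is at most $(3+2\xi)I^{2/3}$.

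Consider the last defence in which $k$ is pulled between times $T_J$ and $T$, if there is one. Let $s$ be the number of pulls of $k$ before it. By Lemma 7(1), $k$ was not cleared at the preceding Step 2. As there was no deposition, $s<N$ and
$$U_{k,s}>\hat\mu_{k^*,N}-2\delta\ge\mu^*-\gamma.$$
Consequently $s=0$, or $\hat\mu_{k,s}>\mu_k+\gamma$, or $s\,\mathrm{kl}(\mu_k+\gamma,\mu^*-\gamma)\le\ell_I$.

Let $\sigma$ be the last $s$ with $\hat\mu_{k,s}>\mu_k+\gamma$, or 0 if there is none. Hoeffding's inequality gives $\mathbb E\sigma<\infty$. We have shown that
$$n_k(T)\le T_J+\sigma+\frac{\ell_I}{\mathrm{kl}(\mu_k+\gamma,\mu^*-\gamma)}+(3+2\xi)I^{2/3}.$$
Both $\ell_I$ and $\log T$ are asymptotic to $I\log I$. Take expectations, divide by $\log T$, let $T\to\infty$, and then let $\gamma\to0$.

**Part (B) - Non-competitive arms.** After $T_J$, every defence has $H\le h$, and each suboptimal arm it pulls had fewer than $N$ pulls at its start. By (7), the number of suboptimal pulls up to a time $t$ in epoch $i$ is at most
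$$T_J+\mathrm{poly}(i)\le T_J+C'\sqrt t,$$
where $C'$ depends only on $K$.

When $k^*$ is pulled in round $\tau$, any split raises $G_{k^*}-G_k$ by at least $(g_{k^*}-s_k)(X_\tau)$. In any other round, the increase is at least this quantity minus 2. So $k_{t+1}=k$ implies
$$\sum_{\tau\le t}(g_{k^*}-s_k)(X_\tau)\le\frac{\tilde\Delta_kt}2\qquad\text{or}\qquad 2(T_J+C'\sqrt t)\ge\frac{\tilde\Delta_kt}2.$$
The first event has probability at most $e^{-\tilde\Delta_k^2t/8}$, which is summable in $t$. The second holds for $O(T_J+1)$ values of $t$, and $\mathbb ET_J<\infty$. □

### 7.4 Sharpness and Remaining Gaps

The constant in Theorem 3 cannot be lowered in general. Take the alphabet $\{0,1\}^K$ and let $g_k$ be the $k$-th coordinate. Product distributions then give ordinary Bernoulli bandits. Suppose a policy has regret $o(T^a)$, for every $a>0$, on all such instances with a unique best arm. Lai and Robbins [14] show that it has $\liminf\mathbb En_k(T)/\log T\ge1/\mathrm{kl}(\mu_k,\mu^*)$.

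On particular instances, unrestricted algorithms can use the correlation to obtain a smaller constant [15]. We have not determined the best such constant for splitting rules.

Theorems 1 and 2 settle the worst-case regret at high probability. For expected regret and fixed $K\ge3$, Proposition 1 and Theorem 2 with $L=\log T$ place the minimax exponent between $1-1/(K-2)$ and $1-1/K$. Its exact value remains open.
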